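# A Square-Root Barrier for the Hoang–Ahn Singular Perturbation Method with Strictly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang and Ahn solve strictly convex problems over networks by coupling fast consensus estimators to saddle point dynamics slowed by a constant $\epsilon$. Their guarantee is semi-global and practical. We determine how far it can be improved, with unit gains, by a preassigned schedule $\epsilon(t)\in(0,1/2]$. Call a schedule universal if it gives global, exact convergence on every connected graph for every such problem with a unique saddle point. A nonincreasing schedule is universal if and only if $\int_0^\infty\epsilon=\infty$ and $\liminf_{t\to\infty}\int_0^t\epsilon^2/\ln\int_0^t\epsilon=0$. No universal schedule, monotone or not, guarantees an error $O(e^{-\theta\sqrt t})$ with $\theta>0$, even for quadratic costs with equality constraints only. On these problems every rate $e^{-o(\sqrt t)}$ is attainable. We also construct a dispatch problem and a fixed bounded set of initial states, with positive multipliers, that contains divergent solutions for every sufficiently small constant $\epsilon$.

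## I. Introduction

In resource allocation and economic dispatch, agents minimize a sum of private costs under shared balance constraints and local capacity limits [1], [2]. A convenient way to distribute a centralized method for such problems is to estimate its global quantities by consensus, and to slow the method down until the estimates are accurate. The design then depends on how slow the method must be.

Hoang and Ahn [1] combine the smooth saddle point dynamics of [3] with the estimator of [4]. They assume only strict convexity, and conclude semi-global practical asymptotic (SPA) stability in the sense of [5]. Their parameter $\epsilon$ therefore depends on the problem, the graph, the initial set and the desired accuracy. Later work on time-scale separation also uses constant parameters. Carnevale *et al.* [6] obtain exact convergence in a general discrete-time framework. They require Lipschitz updates and a Lyapunov function whose decrease dominates the squared update, and strict convexity provides neither. Ren *et al.* [7] treat nonlinear equality constraints. Hauswirth *et al.* [8] give gain bounds and examples of instability for optimization in feedback with a plant.

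The classical way to avoid tuning is to let the parameter vanish under the Robbins–Monro conditions $\int\epsilon=\infty$ and $\int\epsilon^2<\infty$ [9]. Exponentials of summed squared steps, and the borderline decay $t^{-1/2}$, appear in the upper bounds of Bach and Moulines [10] for stochastic gradient descent. Discretization is also known to feed energy into conservative game dynamics [11], and estimator lag plays the same role here. We know of no necessary and sufficient condition on a vanishing time-scale parameter, and of no lower bound on the resulting loss of speed.

In this work we give both for the algorithm of [1], with unit gains and a unique saddle point.

1. For nonincreasing schedules we characterize global, exact convergence on all problems and graphs (Theorem 1). The criterion is strictly weaker than the Robbins–Monro conditions.
2. Every measurable schedule with this convergence property satisfies $\liminf t^{-1/2}\int_0^t\epsilon=0$ (Theorem 2). This gives a sharp barrier $e^{-o(\sqrt t)}$ for quadratic problems with equality constraints only (Theorem 3).
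3. The SPA guarantee holds on compact sets of states with positive multipliers, but it does not extend to bounded sets of such states. Solutions can diverge however small the constant $\epsilon$ is (Theorem 4).

These lower bounds concern this design. Other algorithms, such as the nonsmooth one in [2], need no small parameter. Our proofs use the Lyapunov function of [1], [3] and changes of variables in the style of Chang's decoupling transformation [12]. Theorem 4 uses the familiar fact that multiplicative dynamics ignore a small coordinate for a long time; see, e.g., [13].

Section II collects preliminaries, and Section III states the problem. Section IV proves the criterion and the lower bound. Section V treats two dispatch scenarios, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm i$ for the imaginary unit, and $\bar x$ for the average of $x$ over the $n$ agents. The letter $c$ denotes positive constants that depend only on the problem and the graph.

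The communication graph is undirected and connected, with Laplacian $L$. The estimator of [4], with input $u$ and output $\xi$, is
$$\dot\xi=-(I+L)\xi-L\zeta+u,\qquad \dot\zeta=L\xi. \tag{1}$$
The average $\bar\zeta$ is constant and does not affect $\xi$, so we discard it. In an eigenbasis of $L$, the rest splits into the equation $\dot{\bar\xi}=-\bar\xi+\bar u$ and one block for each eigenvalue $\sigma>0$. This block has characteristic polynomial $\chi_\sigma(s)=s^2+(1+\sigma)s+\sigma^2$ and transfer function $s/\chi_\sigma(s)$.

Hence $l$ copies of (1) can be written as $\dot q=Fq+Bu$, $\xi=Cq$, where $F$ is Hurwitz and
$$\int_0^\infty Ce^{Fs}B\,ds=-CF^{-1}B=\Pi,\qquad \Pi=\tfrac1n\mathbf 1\mathbf 1^\top\otimes I_l. \tag{2}$$
We also write $L$ for $L\otimes I_l$.

We use Hardy's inequality [14, Theorem 327]: for $\beta\ge0$,
$$\int_0^T\Big(\frac1t\int_0^t\beta\Big)^2dt\le4\int_0^T\beta^2. \tag{3}$$

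## III. Problem Formulation

Agent $i$ controls $x_i\in\mathbb R$. The problem is
$$\min f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(a_ix_i+b_i)=0,\quad g_j(x)\le0\ \ (1\le j\le m). \tag{4}$$
Here $a_i,b_i\in\mathbb R^l$, and each $g_j$ is an affine function of one coordinate. Put $u(x)=(a_ix_i+b_i)_{i=1}^n$, and let $E$ and $G$ be the Jacobians of $u$ and $g$.

**Assumption 1.** Each $f_i$ is strictly convex and continuously differentiable.

**Assumption 2.** The Lagrangian of (4) has exactly one saddle point $(x^*,\mu^*,\lambda^*)$.

We call such problems *admissible*. Assumption 2 is the property for which [1] imposes its Slater and rank conditions, and all our counterexamples satisfy those conditions too. A triple is a saddle point exactly when $x^*$ is feasible and
$$\nabla f(x^*)+E^\top(\mathbf 1\otimes\mu^*)+G^\top\lambda^*=0,\qquad\lambda^*\ge0,\qquad\lambda_j^*g_j(x^*)=0. \tag{5}$$

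**Definition 1.** A *schedule* is a measurable function $\epsilon:[0,\infty)\to(0,1/2]$. We set
$$\tau(t)=\int_0^t\epsilon,\qquad S(t)=\int_0^t\epsilon^2 .$$
A *window* is a time interval over which the slow time $\tau$ increases by one.

## IV. Main Results

### A. Distributed Solution

Let $\xi^h$ and $\xi^\mu$ be the outputs of two estimators with states $q^h,q^\mu$ and inputs $u(x)$ and $\mu\in\mathbb R^{nl}$. With unit gains and a schedule in place of the constant, the algorithm of [1] is
$$
\begin{aligned}
\dot x&=-\epsilon(t)\big(\nabla f(x)+E^\top\xi^\mu+G^\top\lambda\big),\\
\dot\mu&=\epsilon(t)(\xi^h-L\mu),\\
\dot\lambda_j&=\epsilon(t)\lambda_jg_j(x).
\end{aligned}\tag{6}
$$
Solutions are understood in the sense of Carathéodory. If $\lambda(0)>0$, then $\lambda$ stays positive. The error is
$$\operatorname{err}(t)=|(x-x^*,\ \mu-\mathbf 1\otimes\mu^*,\ \lambda-\lambda^*)|.$$

**Definition 2.** A schedule is *universal* if $\operatorname{err}(t)\to0$ for every admissible problem, every connected graph and every solution with $\lambda(0)>0$.

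### B. Convergence Analysis

In this subsection the problem is admissible and $\epsilon$ is nonincreasing. The usual boundary-layer error of the first estimator is driven by $\dot x$, which has no linear growth bound. We avoid it by adding to $\mu$ the future effect of that estimator's present state. Define
$$R(t)=\int_0^\infty\epsilon(t+s)Ce^{Fs}ds,\qquad Q(t)=\int_0^\infty\epsilon(t+s)^2e^{F^\top s}e^{Fs}ds,$$
and
$$\hat x=x-x^*,\quad v=q^h+F^{-1}Bu(x^*),\quad p=q^\mu+F^{-1}B\mu,\quad \nu=\mu-\mathbf 1\otimes\mu^*+Rv.$$
Let $P\succ0$ solve $PF+F^\top P=-I$. For a constant $K_0$ chosen below, put
$$
\begin{aligned}
V&=\tfrac12|\hat x|^2+\tfrac12|\nu|^2+\sum_j\Big(\lambda_j-\lambda_j^*-\lambda_j^*\ln\frac{\lambda_j}{\lambda_j^*}\Big),\\
W&=V+p^\top Pp+K_0v^\top Qv,\\
D&=\hat x^\top(\nabla f(x)-\nabla f(x^*))+\nu^\top L\nu+\sum_j\lambda_j|g_j(x^*)|,\\
\Gamma&=\epsilon D+\tfrac14|p|^2+\epsilon^2|v|^2 .
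\end{aligned}
$$
The logarithmic term is omitted when $\lambda_j^*=0$. All four quantities are nonnegative.

**Lemma 1.** There are $K_0,K>0$, depending only on the problem and the graph, such that every solution with $\lambda(0)>0$ exists for all $t\ge0$ and
$$\dot W\le-\Gamma+\gamma W,\qquad\text{where }\gamma\ge0\text{ and }\int_t^{t'}\gamma\le K\big(S(t')-S(t)+\epsilon(t)\big). \tag{7}$$

*Proof:* Monotonicity gives $\|R\|\le c\epsilon$ and $\|Q\|\le c\epsilon^2$. Differentiation gives
$$\dot R=-\epsilon C-RF,\qquad\dot Q=-\epsilon^2I-F^\top Q-QF.$$
By (2), the matrix $\Delta=RB-\epsilon\Pi$ equals $\int_0^\infty(\epsilon(t+s)-\epsilon(t))Ce^{Fs}B\,ds$. Since $\int_t^\infty(\epsilon(r)-\epsilon(r+s))\,dr\le s\epsilon(t)$, we have
$$\int_t^\infty\|\Delta\|\le c\,\epsilon(t).$$

Also by (2), $\xi^h=Cv$ and $\xi^\mu=Cp+\Pi\mu$. Using (5), we obtain
$$
\begin{aligned}
\dot{\hat x}&=-\epsilon\big(\nabla f(x)-\nabla f(x^*)+E^\top(\Pi\nu-\Pi Rv+Cp)+G^\top(\lambda-\lambda^*)\big),\\
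\dot\nu&=-\epsilon L(\nu-Rv)+RBE\hat x,\\
\dot v&=Fv+BE\hat x,\\
\dot p&=Fp+\epsilon F^{-1}B(Cv-L\nu+LRv).
\end{aligned}\tag{8}
$$
The sum in $V$ has derivative $\epsilon(\lambda-\lambda^*)^\top G\hat x+\epsilon\sum_j\lambda_jg_j(x^*)$. Therefore
$$\dot V=-\epsilon D+\epsilon\hat x^\top E^\top(\Pi Rv-Cp)+\epsilon\nu^\top LRv+\nu^\top\Delta E\hat x.$$
Young's inequality now gives, for one constant $c$,
$$
\begin{aligned}
\dot V&\le-\epsilon D+\epsilon^2|v|^2+\tfrac14|p|^2+c(\epsilon^2+\|\Delta\|)V,\\
\tfrac{d}{dt}p^\top Pp&\le-\tfrac12|p|^2+c\epsilon^2(|v|^2+V),\\
\tfrac{d}{dt}v^\top Qv&\le-\tfrac12\epsilon^2|v|^2+c\epsilon^2V.
\end{aligned}
$$
Taking $K_0=2c+4$ proves (7), with $\gamma$ a constant multiple of $\epsilon^2+\|\Delta\|$. Thus $x,\nu,\lambda,p$ are bounded on bounded intervals. So is $v$, by (8), and the solution is global. ∎

In particular, if $[t,t']$ lies in a window, then $S(t')-S(t)\le\epsilon(t)$ and
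$$W(t')\le e^{2K\epsilon(t)}W(t)-\int_t^{t'}\Gamma. \tag{9}$$
The next lemma requires no upper bound on the state.

**Lemma 2.** For each $\rho>0$ there is $c_\rho>0$, independent of the nonincreasing schedule and of the solution, such that $\int_J\Gamma\ge c_\rho$ on every window $J$ throughout which $W\ge\rho$.

*Proof:* Otherwise, take a sequence of schedules, solutions and windows with $W\ge\rho$ and $\int_J\Gamma\to0$. Parametrize each window by slow time $s\in[0,1]$. All limits below are along this sequence.

By Assumption 1, for each $\eta>0$ there is $C_\eta$ such that
$$|\hat x_i|+|f_i'(x_i)-f_i'(x_i^*)|\le\eta+C_\eta\,\hat x_i\big(f_i'(x_i)-f_i'(x_i^*)\big)\qquad\text{for all }x_i.$$
Since $\int_0^1D\,ds\to0$, both $\hat x$ and $\nabla f(x)-\nabla f(x^*)$ tend to zero in $L^1[0,1]$. So do $(I-\Pi)\nu$ and every $\lambda_j$ with $g_j(x^*)<0$. Since $\int_J\epsilon^2dt\le1$, the Cauchy–Schwarz inequality gives the same conclusion for $p$, $\epsilon v$ and $Rv$.

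By (8), $|d(\Pi\nu)/ds|\le c|\hat x|$. If $g_j(x^*)=0$, then also $|d\ln\lambda_j/ds|\le c|\hat x|$. The oscillations of these functions over $[0,1]$ therefore tend to zero.

Let $\psi(s)=6s(1-s)$, and define $\tilde\mu,\tilde\lambda$ by $\mathbf 1\otimes\tilde\mu=\int_0^1\psi\,\Pi\nu$ and $\tilde\lambda=\int_0^1\psi\lambda$. Write the first equation of (8) in slow time, multiply by $\psi$ and integrate by parts. This yields
$$E^\top(\mathbf 1\otimes\tilde\mu)+G^\top(\tilde\lambda-\lambda^*)\to0.$$
Moreover $\tilde\lambda\ge0$, and $\tilde\lambda_j\to0$ whenever $g_j(x^*)<0$.

If $(\tilde\mu,\tilde\lambda)$ were unbounded, a normalized subsequence would converge to a nonzero vector whose addition to $(\mu^*,\lambda^*)$ preserves (5). This contradicts Assumption 2, so the sequence is bounded. Every limit point of $(\mu^*+\tilde\mu,\tilde\lambda)$ satisfies (5), and hence $\tilde\mu\to0$ and $\tilde\lambda\to\lambda^*$.

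Combining these facts, $\nu\to0$ and $\lambda\to\lambda^*$ in measure. As $v^\top Qv\le c|\epsilon v|^2$, we get $W\to0$ in measure, contrary to $W\ge\rho$. ∎

### C. Divergence Analysis and the Exact Criterion

For $a>0$, consider the admissible problem
$$(\mathrm P_a)\qquad\min\sum_i\sqrt{1+x_i^2}\quad\text{s.t.}\quad\sum_iax_i=0.$$
Its saddle point is zero. Let $\varphi_i=x_i/\sqrt{1+x_i^2}$, and put
$$z=\bar x+\mathrm i\bar\mu,\qquad w=\bar\xi^h/a+\mathrm i\bar\xi^\mu.$$
On any graph, averaging (1) and (6) gives
$$\dot z=\mathrm ia\epsilon w-\epsilon\bar\varphi,\qquad\dot w=z-w,\qquad|\bar\varphi|\le1. \tag{10}$$
If $\kappa$ solves the Riccati equation
$$\dot\kappa=\kappa+\kappa^2-\mathrm ia\epsilon, \tag{11}$$
then direct differentiation shows that $y=z+\kappa w$ satisfies
$$\dot y=\kappa y-\epsilon\bar\varphi. \tag{12}$$

**Lemma 3.** Let $\epsilon$ be any schedule, with $a\epsilon\le M$ on $[t_0,\infty)$. Then (11) has a solution $\kappa=\alpha+\mathrm i\beta$ on this interval with $0\le\alpha,\beta\le M$. With $\Lambda(t)=\int_{t_0}^t\alpha$,
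$$\int_{t_0}^t\beta^2\le(1+M)\Lambda(t)+M,\qquad a\epsilon=(1+2\alpha)\beta-\dot\beta. \tag{13}$$
If $\int_{t_0}^\infty\epsilon e^{-\Lambda}<\infty$, then on every connected graph $(\mathrm P_a)$ has a nonempty open set of initial states with $\operatorname{err}(t)\not\to0$. If also $\Lambda,\tau\to\infty$, then $x$ is unbounded along these solutions.

*Proof:* Solve (11) backward from $\kappa(T)=0$. In reversed time,
$$\alpha'=\beta^2-(1+\alpha)\alpha,\qquad\beta'=a\epsilon-(1+2\alpha)\beta,\qquad\tfrac12(|\kappa|^2)'=-(1+\alpha)|\kappa|^2+a\epsilon\beta.$$
Hence $\alpha,\beta\ge0$ and $|\kappa|\le M$. These solutions are uniformly Lipschitz, so a subsequence converges locally uniformly to a solution as $T\to\infty$. Integrating the real part of (11) gives the inequality in (13), and the imaginary part is the identity.

By (12),
$$|y(t)|\ge e^{\Lambda(t)}\Big(|y(t_0)|-\int_{t_0}^\infty\epsilon e^{-\Lambda}\Big).$$
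Thus $|y|\ge e^\Lambda$ for a nonempty open set of states at time $t_0$. The vector field is globally Lipschitz, so this set pulls back to a nonempty open set at time zero. If the error tended to zero, so would $z$, $w$ and $y$.

Finally, let $\Lambda,\tau\to\infty$ and suppose that $x$ is bounded. Then $\bar\xi^h$, $\dot{\bar\mu}$ and $\bar\mu-\bar\xi^\mu$ are bounded. Since $|y|\to\infty$, the estimate $\bar\xi^\mu$ tends to $+\infty$ or to $-\infty$. The equation $d\bar x/d\tau=-a\bar\xi^\mu-\bar\varphi$ then makes $\bar x$ unbounded, a contradiction. ∎

**Theorem 1.** A nonincreasing schedule is universal for (6) if and only if
$$\tau(t)\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{S(t)}{\ln\tau(t)}=0. \tag{14}$$
If (14) fails, there is $a>0$ such that $(\mathrm P_a)$ has solutions with $\operatorname{err}(t)\not\to0$ on every connected graph.

*Proof:* Assume (14). Then $\epsilon\to0$, since otherwise $S$ would be at least a positive multiple of $\tau$. By (7),
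$$\int_0^t\Gamma\le W(0)e^{K(S(t)+1)}.$$
Fix $\rho>0$. If $W\ge\rho$ from some time on, Lemma 2 would give $\tau(t)=O(e^{KS(t)})$, contrary to (14). We can therefore choose $t_1$ with
$$W(t_1)<\rho,\qquad e^{2K\epsilon(t_1)}\le2,\qquad(e^{2K\epsilon(t_1)}-1)\rho<c_\rho.$$
Any later excursion of $W$ above $\rho$ starts at the value $\rho$. It cannot last for a full window, because (9) and Lemma 2 would give $W<\rho$ at the end of that window. By (9) again, $W\le2\rho$ during the excursion. Since $\rho$ is arbitrary, $W\to0$. Then $v\to0$ by (8), and $\operatorname{err}(t)\to0$.

Conversely, let (14) fail. If $\tau$ is bounded, Lemma 3 applies with any $a$. Otherwise $S\ge\theta\ln\tau$ eventually, for some $\theta>0$. For a time $t_0$ to be chosen, put $\epsilon_0=\epsilon(t_0)$, $a=1/\epsilon_0$ and $M=1$.

Multiply the identity in (13) by $\epsilon$ and integrate over $[t_0,t]$. The second mean value theorem gives $|\int\epsilon\dot\beta|\le\epsilon_0$, so
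$$a\int\epsilon^2\le\frac a2\int\epsilon^2+\frac1{2a}\int\beta^2+2\epsilon_0\Lambda(t)+\epsilon_0.$$
With the inequality in (13), this becomes
$$S(t)-S(t_0)\le\epsilon_0^2\big(6\Lambda(t)+3\big).$$
If $\epsilon\to0$, choose $t_0$ with $12\epsilon_0^2\le\theta$. If not, $S$ grows at least linearly in $\tau$, and we take $t_0=0$. In both cases $e^{-\Lambda}=O(\tau^{-2})$. Hence $\int\epsilon e^{-\Lambda}dt<\infty$, and Lemma 3 applies. ∎

**Remark 1.** The schedule $\epsilon_0(1+t)^{-r}$, with $r\ge0$, is universal exactly when $1/2<r\le1$. At $r=1/2$ no choice of $\epsilon_0$ is small enough. A nonincreasing schedule that eventually equals $(t\ln t)^{-1/2}$ is universal, although it is not square integrable.

Bursts and restarts do not remove the obstruction at $t^{-1/2}$.

**Theorem 2.** Every universal schedule for (6), monotone or not, satisfies
$$\liminf_{t\to\infty}\tau(t)/\sqrt t=0.$$
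If this limit inferior is positive, some $(\mathrm P_a)$ has solutions with unbounded $x$ on every connected graph.

*Proof:* Suppose that $\tau(t)\ge\theta\sqrt t$ for all large $t$. Apply Lemma 3 with $t_0=0$, $a>\max\{2,64/\theta^2\}$ and $M=a/2$. By (13),
$$\int_0^t\beta^2\le a(\Lambda(t)+1),\qquad\int_0^t\beta\ge a\big(\tau(t)-\Lambda(t)-1\big).$$
Suppose that $\Lambda(T)<2\ln T$ for a large $T$. As $\Lambda$ is nondecreasing, $\int_0^t\beta\ge a\theta\sqrt t/2$ for all $t\in[\sqrt T,T]$. Hardy's inequality (3) gives
$$\frac{a^2\theta^2}{32}\ln T\le\int_0^T\beta^2\le a(2\ln T+1),$$
which is false for large $T$. Thus $\Lambda(t)\ge2\ln t$ eventually, and Lemma 3 gives the claim. ∎

## V. Application to Energy Network

We now regard $x_i$ as the deviation of generator $i$ from a nominal output, so that supply meets demand when $\sum_ix_i=0$. The two scenarios correspond to those simulated in [1]. Here they are treated analytically.

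### A. Case 1: Balance Constraints Only

**Theorem 3.** The following statements hold for (6).

(a) Let $f_i=x_i^2/2$, with the single constraint $\sum_ix_i=0$, on any connected graph. Start from $x=\xi^h=\mathbf 1$, with all other states zero. For every universal schedule and every $\theta>0$,
$$\limsup_{t\to\infty}e^{\theta\sqrt t}\operatorname{err}(t)=\infty.$$

(b) Let $0\le\omega(t)=o(\sqrt t)$. There is a nonincreasing universal schedule such that $\operatorname{err}(t)=O(e^{-\omega(t)})$ for every admissible problem with quadratic costs and no inequality constraints, every connected graph and every initial state. The implied constant depends on these data.

*Proof:* (a) Equations (10) hold with $a=1$ and with $\bar\varphi$ replaced by $\operatorname{Re}z$. Put $d=z-w$ and $H=|z|^2-|d|^2$. Then
$$\dot H=2|d|^2-2\epsilon\operatorname{Re}w\operatorname{Re}z,\qquad|\operatorname{Re}w\operatorname{Re}z|\le|z|^2+|z||d|\le\tfrac32H+2|d|^2.$$
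Since $\epsilon\le1/2$, we get $\dot H\ge-3\epsilon H$. As $H(0)=1$, it follows that $\operatorname{err}\ge|z|\ge e^{-3\tau/2}$. Now apply Theorem 2.

(b) Let $\eta(t)=\sup_{s\ge t}\omega(s)/\sqrt s$, which decreases to zero. Set
$$\epsilon(t)=\frac{\sqrt{\eta(t)}+1/\ln t}{\sqrt t}$$
beyond a sufficiently large time, and keep $\epsilon$ constant before it. Then $S=o(\ln t)$ and $\tau\ge t\epsilon(t)$. Hence (14) holds and $\omega=o(\tau)$.

For the problems in question, (8) is linear and $W,\Gamma$ are quadratic forms. By scaling, Lemma 2 gives $\int_J\Gamma\ge c_1\min_JW$ on every window $J=[t,t']$. By (9), $\min_JW\ge e^{-2K\epsilon(t)}W(t')$, and so
$$\big(1+c_1e^{-2K\epsilon(t)}\big)W(t')\le e^{2K\epsilon(t)}W(t).$$
As $\epsilon\to0$, $W$ decays exponentially in $\tau$. So does $v$, which is an exponentially stable filter of $\hat x$. Thus $\operatorname{err}=O(e^{-c\tau})=O(e^{-\omega})$. ∎

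**Remark 2.** Square integrable schedules do not reach the barrier. By (3) they satisfy $\int^\infty\tau^2/t^2\,dt<\infty$. The bound $\operatorname{err}\ge e^{-3\tau/2}$ then already excludes the rate $e^{-\sqrt{t/\ln t}}$.

### B. Case 2: A Capacity Limit

We return to a constant $\epsilon$, and give one cheap generator a capacity limit:
$$\min\ \sum_{i=1}^n\sqrt{1+x_i^2}-200n\,x_1\quad\text{s.t.}\quad\sum_ix_i=0,\quad x_1\le0. \tag{15}$$
The unique saddle point is $x^*=0$, $\mu^*=0$, $\lambda^*=200n$.

**Theorem 4.** Fix a connected graph with $n\ge24$. For every sufficiently small constant $\epsilon>0$ there is $\delta_0>0$ with the following property. If $\lambda(0)=\delta\in(0,\delta_0]$ and all other states start at zero, then $x$ is unbounded along the solution of (6) for (15).

*Proof:* We use slow time and allow $0\le\delta\le1$. Solutions are global, by Lemma 1 if $\delta>0$ and by a global Lipschitz bound if $\delta=0$.

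Let $\kappa=\mathrm i\epsilon+\epsilon^2+O(\epsilon^3)$ be the small root of $\kappa+\kappa^2=\mathrm i\epsilon$. Put $k=\kappa/\epsilon$ and $r=\operatorname{Re}k$. For small $\epsilon$ we have $r=\epsilon+O(\epsilon^2)>0$ and $0.9\le|k|\le1$. As in (12), with $a=1$,
$$\frac{dy}{d\tau}=ky+200-\bar\varphi-\frac\lambda n,\qquad y(0)=0. \tag{16}$$
Define the nondecreasing functions
$$N(\tau)=\int_0^\tau\lambda,\qquad Y(\tau)=\max_{[0,\tau]}|y|,\qquad X(\tau)=\max_{[0,\tau]}\max_i|x_i|.$$

*Step 1: individual outputs.* By (10), $\max|w|\le\max|z|$ on $[0,\tau]$. Since $|\kappa|\le1/2$, this gives $|\bar x|\le2Y$. Subtracting the averaged equation from the equation for $x_i$ yields
$$x_i-\bar x=\big(1_{\{i=1\}}-\tfrac1n\big)(200n\tau-N)+\int_0^\tau(\bar\varphi-\varphi_i)-\int_0^\tau(\xi_i^\mu-\bar\xi^\mu).$$
The first integral is at most $2\tau$ in absolute value. In a Laplacian mode $\sigma>0$, the transfer function from $x$ to the second integral is, in the original time,
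$$\epsilon^2\,\frac{s}{s+\epsilon\sigma}\,\frac1{\chi_\sigma(s)^2}.$$
The middle factor has gain at most $2$ in the supremum norm, and the last is stable and independent of $\epsilon$. The initial states are zero, so this integral is at most $c\epsilon^2X$ in absolute value.

It follows that $X\le2Y+(200n+2)\tau+N+c\epsilon^2X$. For small $\epsilon$, this implies $c\epsilon^2X\le\tau+Y+N/4$. Therefore
$$\Big|x_i-\big(1_{\{i=1\}}-\tfrac1n\big)(200n\tau-N)\Big|\le3\tau+3Y+\frac N4. \tag{17}$$

*Step 2: growth when $\delta=0$.* Here $N=0$. Put $\varphi_\infty=(2-n)/n$, $\Phi(\tau)=\int_0^\tau|\bar\varphi-\varphi_\infty|$ and $\tau_1=r^{-1}\ln(2/r)$. By (16),
$$\Big|y-(200-\varphi_\infty)\frac{e^{k\tau}-1}{k}\Big|\le\Phi(\tau)e^{r\tau}. \tag{18}$$
As long as $\Phi\le20$, this gives $Y\le500e^{r\tau}$.

For small $\epsilon$, the inequality $8e^{r\tau}\le\tau$ holds at $\tau=9$ and at $\tau=\tau_1$. By convexity it holds between them. On this interval, as long as $\Phi\le20$, (17) gives $x_1\ge\tau$ and $x_i\le-\tau$ for $i\ge2$. Hence $|\bar\varphi-\varphi_\infty|\le1/(2\tau^2)$ there, and $\Phi\le18+1/18<19$. By continuity, $\Phi$ cannot reach $20$ on $[0,\tau_1]$.

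Now (18) yields
$$|y(\tau_1)|\ge200(2/r-1)-38/r>201/r.$$
Since $d|y|/d\tau\ge r|y|-201$, the function $|y|$ grows exponentially.

*Step 3: the multiplier cannot stop the growth.* Let $0<\delta\le1$, and put $U=200n\tau+3Y$. By (17), $x_1\le U-N/2$. Since $U$ is nondecreasing and $dN/d\tau=\lambda$,
$$0<\lambda(\tau)=\delta+\int_0^\tau\lambda x_1\le1+UN-\frac{N^2}4.$$
Thus $N\le4U+2$. As $n\ge24$, we obtain $N/n\le800\tau+Y/2+1$. For $0\le s\le\tau$, equation (16) then gives
$$|y(\tau)|\ge|y(s)|+r\int_s^\tau|y|-\tfrac12Y(\tau)-1001(\tau+1). \tag{19}$$
Choosing $s$ where the maximum $Y(\tau)$ is attained shows that $|y|\ge Y/2-1001(\tau+1)$.

Insert this bound in the integral in (19), now with a fixed $s=\tau_2$. The function $Z(\tau)=\int_{\tau_2}^\tau Y$ satisfies
$$\frac{dZ}{d\tau}\ge\frac r3Z+\frac23|y(\tau_2)|-c(\tau+1)^2.$$
Consequently
$$\liminf_{\tau\to\infty}e^{-r(\tau-\tau_2)/3}Z(\tau)\ge\frac2r|y(\tau_2)|-C_r(\tau_2+1)^2,$$
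where $C_r$ does not depend on $\delta$ or $\tau_2$.

By Step 2, we can fix $\tau_2$ so that the right side is positive at $\delta=0$. By continuous dependence on initial data, it stays positive for all small $\delta>0$. Hence $Z$, and with it $Y$, grows exponentially. A bounded $x$ would give $\bar\mu=O(\tau)$ and $Y=O(\tau)$, so $x$ is unbounded. ∎

**Remark 3.** The initial states in Theorem 4 lie in one bounded set that does not depend on $\epsilon$, and their $x$ and $\mu$ are exactly optimal. The SPA theorem of [1] is therefore false if it is read as covering all bounded sets with $\lambda(0)>0$. Its practical convergence conclusion is correct for compact subsets of $\{\lambda>0\}$. On such a set $W(0)$ is bounded, so for small $\epsilon$, (9) and Lemma 2 force a fixed decrease of $W$ on each window until $W<\rho$. The excursion argument of Theorem 1 then keeps $W\le2\rho$.

## VI. Conclusion and Future Work

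For the algorithm of [1] with unit gains, a vanishing parameter gives global, exact convergence on all admissible problems without knowledge of the costs or the graph. Among nonincreasing schedules, (14) describes exactly when this happens. The price is paid on quadratic problems with equality constraints, where universal schedules reach every rate $e^{-o(\sqrt t)}$ but cannot guarantee $e^{-\theta\sqrt t}$. The lower bounds use the first-order lag of (1) and the fact that the schedule is fixed in advance. We leave open whether higher-order estimators, or a parameter chosen by distributed feedback, can pass the barrier.
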